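# A SHARP THREE-QUARTERS BOUND FOR THE WHITTLE INDEX RULE IN DISCOUNTED REINITIALISING BANDITS

Claude

*Autonomous unpublished manuscript*

In Villar's reinitialising bandit model, $M$ sensors search for targets that become harder to detect while observed and recover after one unobserved slot. The Whittle index rule is known to be optimal for this model when the discount factor $\beta$ equals 1. We determine how much of this survives under discounting, with all arms starting in their initial state. The worst-case ratio of the rule's value to the optimal value, over any number of heterogeneous arms, is $3/4+O(1-\beta+1/M)$. For every $\beta\in(0,1)$ and every even $M$, examples with two types of arm bring the ratio arbitrarily close to $(2+\beta)/(2+2\beta)$. Conversely, the ratio is always at least $12M/(16M+1)-O(1-\beta)$, with an absolute implied constant. The worst-case loss therefore jumps from zero at $\beta=1$ to one quarter in the limit of light discounting and many sensors.

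## 1. INTRODUCTION

Sensor scheduling problems are often formulated as multi-armed restless bandit problems (MARBPs) and solved approximately by Whittle's index rule [12]. The rule is simple to implement, but indexability alone does not make it perform well. Its asymptotic optimality [11] concerns the average criterion and needs a stability condition. Under discounting it can fail [5,13]. Performance guarantees thus depend on the structure of the model.

Villar [10] introduced a surveillance model in which a target freezes while it is sensed, resets when it is left alone, and leaves once it is found. She proved indexability, computed the index, and showed that the index rule is optimal when $\beta=1$. In her two discounted experiments, both with identical arms, the rule was statistically indistinguishable from the Lagrangian upper bound. This leaves open whether the rule is optimal, or nearly so, for heterogeneous arms when $\beta$ is close to 1.

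Constant guarantees are known for several neighbouring models. Guha, Munagala and Shi [6] obtain the factor $1/2$ for a modified index policy on monotone bandits under the average criterion. Basu et al. [2] obtain $1-1/e$ for the greedy rule on blocking bandits. Foussoul et al. [4] treat arms that tire with consecutive plays, by rounding a linear program. Arms never leave in those models, and rewards are not discounted. Completion appears in list scheduling on parallel machines, where sharp ratios were found by Kawaguchi and Kyan [7] and, for unreliable jobs, by Agnetis and Lidbetter [1]. There, jobs need no rest. The model of [10] combines rest with completion, and we know of no earlier worst-case ratio for it under discounting.

### 1.1. Main Contributions and Paper Structure

Section 2 recalls the model and decomposes the rewards according to the level of the index. Section 3 states the main result: for arms started in their initial state, the worst-case ratio is $3/4+O(1-\beta+1/M)$. It also gives the example responsible for the loss, in which the rule makes many arms rest at the same time.

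Section 4 proves the matching guarantee. At each index level, a quadratic potential bounds the rule's reward from below, and a time-dependent price bounds every policy's reward from above. The two bounds need not match level by level, so a last step compensates between levels. Section 5 concludes, and the Appendix contains the elementary estimates.

Several tools are adapted from earlier work. Decomposition by priority level is used in [1,9] and is close to the work-reward analysis of [8]. Potential arguments for index policies appear in [6], and time-dependent multipliers in [3].

## 2. PROBLEM DESCRIPTION AND MARBP FORMULATION

There are $N$ independent arms, of which at most $M\le N$ are observed in each slot $t=0,1,\dots$. An arm has parameters $\phi^0,\alpha\in(0,1)$, a reward $r>0$ and an observation cost $c\ge0$. It is *live* until its target is detected. A live arm is at *stage* $j$ if it has been observed in exactly $j$ consecutive slots since its last rest. All arms start at stage 0.

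An observation at stage $j$ succeeds with probability $q_j$ and has expected net reward $\mu_j$, where

$$q_0=(1-\alpha)\phi^0,\qquad q_{j+1}=\frac{\alpha q_j}{1-q_j},\qquad \mu_j=rq_j-c. \tag{1}$$

The $q_j$ decrease to zero. A failure moves the arm to stage $j+1$, and a rest returns it to stage 0. This is the model of [10], with beliefs labelled by stages.

The Whittle index rule observes the $M$ live arms with the largest positive indices, or all arms with positive index if there are fewer. Our results hold for any tie-breaking. For $0<\beta<1$, let $V^W$ and $V^*$ be the expected discounted rewards of this rule and of an optimal policy. Define

$$\rho(\beta,M)=\inf V^W/V^*,$$

where the infimum is over all $N$ and all arm parameters with $V^*>0$.

We write $\varepsilon=1-\beta$, and all constants in $O(\cdot)$ are absolute. For each arm put

$$a=\beta q_0/\varepsilon,\qquad \gamma_j=q_j/q_0 .$$

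Arms with $\mu_0\le0$ can be ignored.

### 2.1. The Single-Bandit Problem

Let $V(\lambda)$ be the optimal value of one arm, started at stage 0, when each observation costs an extra $\lambda\ge0$. In the Bellman equation, the excess $Y_j$ of the value at stage $j$ over $\beta V(\lambda)$ satisfies

$$Y_j=\big[\mu_j-\lambda-\beta(\varepsilon+\beta q_j)V(\lambda)+\beta(1-q_j)Y_{j+1}\big]^+ .$$

Since $V(\lambda)\le r$, observing is strictly optimal exactly when $q_j>\theta(\lambda)$, where

$$\theta(\lambda)=\frac{\lambda+c+\beta\varepsilon V(\lambda)}{r-\beta^2V(\lambda)}. \tag{2}$$

The arm is indexable [10, Theorem 3.1]. Hence, if $\lambda_j$ is the Whittle index of stage $j$, then $q_j>\theta(\lambda)$ if and only if $\lambda_j>\lambda$. In particular $\lambda_0=\mu_0$.

For $0\le\lambda<\mu_0$, let $K(\lambda)\ge1$ be the number of stages with $\lambda_j>\lambda$. An optimal policy is the $K(\lambda)$-*limited* one, which repeatedly observes $K(\lambda)$ times and rests once. Put $w_j=\beta^j\prod_{i<j}(1-q_i)$. By renewal, the expected discounted number $v$ of observations of the $K$-limited policy satisfies

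$$\frac1{\varepsilon v}=1+\frac{w_K}{\sum_{j<K}w_j}+a\,\frac{\sum_{j<K}w_j\gamma_j}{\sum_{j<K}w_j}. \tag{3}$$

Write $v(\lambda)$ for this quantity at $K=K(\lambda)$. It is minus the right derivative of the convex function $V$. So it is non-increasing, and $V(\lambda)=\int_\lambda^{\mu_0}v$.

Define the *reward at level* $\lambda\in(0,\mu_0)$ by

$$R_\lambda(j)=\begin{cases}1,& j<K(\lambda),\\ \beta(\varepsilon+\beta q_j)v(\lambda),& j\ge K(\lambda),\end{cases}$$

and let $R_\lambda=0$ for $\lambda\ge\mu_0$. By (3), $R_\lambda(j)\le1$, and so $R_\lambda(j)$ is non-increasing in $\lambda$. If $\lambda_j\ge0$, indifference at the charge $\lambda_j$ gives

$$\mu_j=\lambda_j+\beta(\varepsilon+\beta q_j)V(\lambda_j)=\int_0^\infty R_\lambda(j)\,d\lambda. \tag{4}$$

Given $K$ and $\lambda$, we use the notation

$$u=\frac K{K+1},\qquad \iota=\frac1K\sum_{j<K}\gamma_j,\qquad A=au\iota,\qquad \ell=\frac{\lambda+c}{rq_0}.$$

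Unless stated otherwise, $K=K(\lambda)$. An arm is *slow* if $a\le12$ and *fast* otherwise. The next lemma is proved in the Appendix.

**Lemma 2.1.** *Consider a slow arm, with $\varepsilon$ sufficiently small, $0\le\lambda<\mu_0$ and $1\le K\le K(\lambda)$.*

*(a) We have*
$$\gamma_{K-1}>\frac{\theta(\lambda)}{q_0}\ge\frac{u\iota+\ell(1-u+A)}{1+au\ell}-O(\varepsilon)\ge u\iota-O(\varepsilon).$$

*(b) We have $\iota\ge\max\{u,3/4\}-O(\varepsilon)$.*

*(c) For $K=K(\lambda)$, there is a number $v'\ge v(\lambda)$ with $\varepsilon v'=u/(1+A)+O(\varepsilon)$ that bounds the expected discounted $R_\lambda$-reward of every policy from every stage.*

## 3. THE WORST-CASE RATIO OF THE WHITTLE INDEX RULE

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for all $M\ge1$ and $0<\beta<1$,*

$$\frac{12M}{16M+1}-C_0(1-\beta)\;\le\;\rho(\beta,M)\;\le\;\frac{M+\beta\lfloor M/2\rfloor}{M+2\beta\lfloor M/2\rfloor}.$$

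*In particular, $\rho(\beta,M)=3/4+O(1-\beta+1/M)$.*

We prove the upper bound here and the lower bound in Section 4.

### 3.1. Example

Put $k=\lfloor M/2\rfloor$, let $c=0$, and take a small $\delta>0$. There are two types of arm.

- There are $M$ *tiring* arms, with $\alpha=\phi^0=\delta$ and $r$ chosen so that $\mu_0=1$.
- There are $k$ *steady* arms, with $\alpha=1-\delta$, $\phi^0=1/2$ and $r$ chosen so that $\mu_0=1-\delta$.

A tiring arm has $V(0)\ge1$, and $\mu_1<\beta\varepsilon$ when $\delta$ is small. By (2), its index at stage 1 is not positive. Its index at stage 0 equals 1 and exceeds every index of a steady arm. The Whittle rule therefore observes all live tiring arms in every even slot, and none of them in odd slots. Hence

$$V^W\le\frac{M+\beta k}{1-\beta^2}.$$

Another policy observes the steady arms in every slot, $k$ tiring arms in odd slots, and the other $M-k$ tiring arms in even slots. As $\delta\to0$, all detection probabilities vanish and $\mu_j\to1$ for each stage $j$ of a steady arm. The value of this policy thus tends to $(M+2\beta k)/(1-\beta^2)$, which proves the upper bound. ■

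The convergence is uniform in $M$, so the loss persists when the two fixed types are replicated indefinitely. At $\beta=0.95$, one of the values used in the experiments of [10], two sensors and three targets already give a loss above 24%.

## 4. THE PERFORMANCE GUARANTEE

We may assume that $\varepsilon$ is smaller than a suitable absolute constant, since otherwise the lower bound holds with $C_0$ large.

The Lagrangian bound with a constant charge is too weak for our purpose. To see this, let $1/\varepsilon$ be an integer and take $M/\varepsilon$ arms with $r=1$, $c=0$ and $q_0$ close to 1. That bound is at least $q_0M/\varepsilon$, while $V^*\le(1-\beta^{1/\varepsilon})M/\varepsilon$. As $\beta\to1$ it cannot certify a ratio above $1-1/e$.

### 4.1. A Lower Bound for the Index Rule

Let $W_\lambda$ be the expected discounted $R_\lambda$-reward of the Whittle rule, summed over the arms. It is non-increasing in $\lambda$. The rule only uses stages of positive index, so (4) gives $V^W=\int_0^\infty W_\lambda\,d\lambda$.

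Fix $\lambda>0$. In this subsection, only arms with $\mu_0>\lambda$ are counted. For $s\in[1/2,1]$, a weight $x\ge0$ is *$s$-admissible* for an arm if

- (A1) $x(1/u+a\iota)\le1$;
- (A2) $x(1+a)\le1$;
- (A3) $ax\le s$;
- (A4) $x\le(1-\sigma)^2+K\sigma(\sigma-a\iota x)$ for all $\sigma\in[s,1]$.

Decreasing a weight preserves admissibility.

**Lemma 4.1.** *There is a number $\Gamma_0=1+1/(16M)+O(\varepsilon)$, depending only on $\beta$ and $M$, with the following property. If the arms have $s$-admissible weights with sum $2M(1-s)$, then*

$$\Gamma_0\,\varepsilon W_\lambda/M\ge1-s^2 .$$

**Proof.** *Step 1: a debt for each arm.* Put $z_j=a\gamma_jx$ and $n_j=1-x-z_j$. By (A2), $n_j\ge0$. By (A1), $\sum_{j<K}n_j\ge x$. Hence $\sum_{j<K}w_jn_j\ge w_Kx$, which by (3) says that $x\le\varepsilon v(\lambda)$. Consequently,

$$R_\lambda(j)\ge\beta(x+z_j)\quad\text{for all }j. \tag{5}$$

For $\sigma\in[s,1]$, put $g=(1-\sigma)^2$ and

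$$\pi_j=\min\{n_j,\ \sigma(\sigma-z_j)\},\qquad D(j,\sigma)=\Big(x-g-\sum_{i=j}^{K-1}\pi_i\Big)^+ .$$

By (A3), the $\pi_j$ are non-negative and non-decreasing in $\sigma$.

We claim that $D(0,\sigma)=0$, and may assume $x>g$. If $\sigma\le1-x$, then $\pi_j=\sigma(\sigma-z_j)$ and the claim is (A4). If $\sigma>1-x$, then

$$\sigma(\sigma-z_j)\ge\frac{\sigma^2}{1-x}\,n_j\ge\Big(1-\frac gx\Big)n_j,$$

where the last step is the Cauchy–Schwarz inequality. Thus $\sum_{j<K}\pi_j\ge x-g$, as claimed.

*Step 2: the potential.* Let $MZ$ be the total weight of the live arms. Put $\sigma=1-Z/2\in[s,1]$ and $\Phi(Z)=Z-Z^2/4=1-\sigma^2$. Define

$$\Psi=\frac M\varepsilon\,\Phi(Z)-\sum_{\text{live arms}}D(j,\sigma).$$

Initially $\Psi=M(1-s^2)/\varepsilon$.

Consider one slot. Let $R$ be its total reward at level $\lambda$, let $\Delta$ be the random decrease in $Z$, and let $\Psi'$ be the next potential. Define the *surplus* $S$ of a live arm to be $D(j,\sigma)$ if it rests, and

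$$S=R_\lambda(j)-\sigma z_j+D(j,\sigma)-\beta(1-q_j)D(j+1,\sigma)$$

if it is observed.

We have $\Phi(Z)-\Phi(Z-\Delta)=\sigma\Delta+\Delta^2/4$. Also $(\beta M/\varepsilon)\mathsf E\Delta$ is the sum of the $z_j$ over the observed arms. At most $M$ arms carry a debt into the next slot, and the change in $\sigma$ raises each debt by at most $\Delta/2$. Therefore

$$R+\beta\mathsf E\Psi'-\Psi\ge\sum S-M\Phi(Z)-\frac{\beta M}{4\varepsilon}\mathsf E\Delta^2-\frac{\beta M}2\mathsf E\Delta. \tag{6}$$

*Step 3: we show that $\sum S\ge M\Phi(Z)$.* An observed arm with $j<K$ has $S\ge1-\sigma z_j-\pi_j$. This is at least $1-\sigma^2$ and also at least $x$.

Suppose that at least $M$ live arms have $j<K$. The rule observes $M$ of them, and the other surpluses are non-negative. So $\sum S\ge M(1-\sigma^2)$.

Otherwise, every live arm with $j<K$ is observed and has $S\ge x$. The remaining live arms were all observed in the previous slot, so there are at most $M$ of them. Each has $S\ge x-g$. This is immediate if it rests. If it is observed, it follows from (5) and

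$$(\varepsilon+\beta q_j)(x-g)^+\ge\varepsilon(x+z_j)-g .$$

Thus $\sum S\ge MZ-Mg=M\Phi(Z)$.

*Step 4: the error terms.* Detections are independent. With sums over the observed arms,

$$\mathsf E\Delta^2\le(\mathsf E\Delta)^2+M^{-2}\sum q_jx^2 .$$

Since $x+z_j\le1$, we have $\sum z_j\le M$ and $xz_j\le(x+z_j)/4$. By (5), the last two terms of (6) total at most

$$\Big(\frac{\varepsilon}{4\beta}+\frac\varepsilon2\Big)\sum z_j+\frac1{4M}\sum xz_j\le\Big(\frac1{16M}+O(\varepsilon)\Big)R .$$

Hence $\Gamma_0R+\beta\mathsf E\Psi'\ge\Psi$. The potential is bounded, so discounted summation completes the proof. ■

### 4.2. An Upper Bound for Every Policy

Other policies may use stages of negative index, so we extend (4). For $0<\lambda<\mu_0$ define:

- for a fast arm, $\bar R_\lambda(j)=\mu_j^+/\mu_0$;
- for a slow arm, $\bar R_\lambda(j)=1$ if $j<K$, and otherwise
$$\bar R_\lambda(j)=\beta v(\lambda)\,q_j\Big(\beta+\frac{\varepsilon}{\max\{q_j,\theta(0)\}}\Big)\le R_\lambda(j).$$

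Set $\bar R_\lambda=0$ for $\lambda\ge\mu_0$. Then

$$0\le\bar R_\lambda(j)\le1,\qquad \mu_j\le\int_0^\infty\bar R_\lambda(j)\,d\lambda. \tag{7}$$

Only the case of a slow arm with $q_j<\theta(0)$ needs checking. There $\mu_j\le(r\theta(0)-c)\,q_j/\theta(0)$, and (2) gives $r\theta(0)-c=\beta(\varepsilon+\beta\theta(0))V(0)$.

Fix any policy for the $N$ arms. For a given arm, let $\varrho_t$ be its expected $\bar R_\lambda$-reward in slot $t$. For $0\le\tau\le13/11$, put

$$T=\lfloor\tau/\varepsilon\rfloor,\qquad\omega_t=\min\{\beta^t,\beta^T\},\qquad U=\varepsilon\sum_t\omega_t\varrho_t .$$

Let $O_\lambda=\varepsilon\sum_{\text{arms}}\sum_t\beta^t\varrho_t$. In each slot the $\varrho_t$ sum to at most $M$. Hence $O_\lambda\le M$, and

$$O_\lambda\le M\big(1-\beta^T(1+\varepsilon T)\big)+\sum_{\text{arms}}U. \tag{8}$$

**Lemma 4.2.** *A fast arm has $U\le(1+O(\varepsilon))e^{-\tau}/a$. A slow arm has $U\le F+O(\varepsilon)$, where*

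$$F=\frac{ue^{-\tau}}{1+A}\Big(1+\frac{1-e^{-A\tau}}A\Big).$$

**Proof.** Let $\Pi_t$ be the probability that the arm is live at time $t$. The expected sum of the $q_j$ over its observations before $t$ is $1-\Pi_t$. For a fast arm $\bar R_\lambda(j)\le q_j/q_0$, so $U\le\varepsilon\beta^T/q_0$, which suffices.

Now let the arm be slow. The first $i\le K$ observations after a rest have reward $i$, and their success probabilities sum to at least $i\iota q_0$. For $j\ge K$, Lemma 2.1(a), applied at charge 0, and Lemma 2.1(c) give

$$\frac{\bar R_\lambda(j)}{\gamma_j}\le\varepsilon v(\lambda)\Big(a+\frac{q_0}{\theta(0)}\Big)\le\frac u{1+A}\Big(a+\frac1{u\iota}\Big)+O(\varepsilon)=\frac1\iota+O(\varepsilon).$$

So there is a number $p=(1+O(\varepsilon))/(\iota q_0)$ such that $\sum_{i<t}\varrho_i\le p(1-\Pi_t)$ for all $t$. Moreover, Lemma 2.1(c) gives

$$I_t:=\sum_{i\ge t}\beta^{i-t}\varrho_i\le v'\Pi_t .$$

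Put $J_t=\sum_{i<t}\varrho_i+I_t$ and $A'=v'/(p-v')=A+O(\varepsilon)$. Eliminating $\Pi_t$ yields $I_t\le A'(p-J_t)$. Since $J_t-J_{t-1}=\varepsilon I_t$ and $J_0\le v'$, we obtain

$$p-J_T\ge(p-v')(1+\varepsilon A')^{-T}\ge(p-v')e^{-\varepsilon A'T}.$$

Thus $J_T\le v'\big(1+(1-e^{-\varepsilon A'T})/A'\big)$. Finally, $U=\varepsilon\beta^TJ_T$. ■

### 4.3. Matching the Two Bounds

For $s\in[1/2,1)$, choose parameters according to Table 1.

**Table 1.** Parameters as functions of $s$.

| Regime | Range of $s$ | $s_0$ | $\tau$ | $Q$ | $b$ |
|---|---|---|---|---|---|
| I | $[1/2,3/4]$ | $s$ | $24/(12s+5)-1$ | $(1+\tau)e^{-\tau}$ | $1/2$ |
| II | $(3/4,7/8]$ | $3/4$ | $2/5$ | $1$ | $2/3$ |
| III | $(7/8,1)$ | $7/8$ | $0$ | $5/4$ | $7/8$ |

The product $Qb$ is non-decreasing in $s$. Put

$$G=(1+\tau)e^{-\tau},\quad H=e^{-\tau}/Q,\quad f=F/Q,\quad\eta=\tfrac{11}{12},\quad\kappa=0.06,\quad e(\iota)=(\eta/\iota-1)^+ .$$

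The weight of an arm at level $\lambda$ is

$$x=\begin{cases}H/a,&\text{if the arm is fast},\\ f+\kappa b/a,&\text{if it is slow, }K=1\text{ and }a\ge3/2,\\ \min\{f,\ s_0/a,\ 1/(1+a)\},&\text{otherwise}.\end{cases} \tag{9}$$

The third line may fall short of $f$. The bonus in the second line will pay for the shortfall. The following facts are proved in the Appendix.

**Lemma 4.3.**

*(a) We have $1-G+2Q(1-s)\le\frac43(1-s^2)$.*

*(b) The weight (9) is $s$-admissible.*

*(c) A slow arm with $a<3/2$ has $f-x=O(\varepsilon)$. A slow arm with $a\ge3/2$ and $K\ge2$ has $a(f-x)\le b\,e(\iota)+O(\varepsilon)$.*

**Lemma 4.4.** *For $0<\vartheta<1$ and $K\ge1$, put*

$$e_K=e\Big(\frac1K\sum_{j<K}\vartheta^j\Big),\qquad B_K=\sum_{j<K}(\vartheta^j-\vartheta^{K-1}),\qquad L_K=\frac{(\vartheta^{K-1}-B_K)^+}{1+\frac32B_K}.$$

*Then $X:=\sum_{K=2}^{10}L_K(e_K-e_{K-1})\le\kappa(1-L_2)$.*

We can now compare the two bounds after integration over levels.

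**Lemma 4.5.** *Let $0\le\lambda_*<\mu_0$, and let $s(\lambda)\in[1/2,1)$ be non-decreasing on $I=(\lambda_*,\mu_0)$. With parameters chosen at $s(\lambda)$,*

$$\int_IU\,d\lambda\le(1+O(\varepsilon))\int_IQx\,d\lambda .$$

**Proof.** For a fast arm this is Lemma 4.2. For a slow arm, $Qx$ is bounded below by a positive absolute constant. It therefore suffices to show that

$$\int_IQ(f-x)\,d\lambda\le O(\varepsilon)|I| . \tag{10}$$

By Lemma 4.3(c), this holds if $a<3/2$, or if $\iota\ge\eta$ throughout $I$.

In the remaining case, measure levels by $\ell\in(0,1)$. Some level in $I$ has $\ell<\gamma_{K-1}\le\iota<\eta$. So $I$ has $\ell$-length at least $1/12$, and it contains all the levels with $K=1$.

Put $\vartheta=\gamma_1$. Since $q_0=O(\varepsilon)$, (1) gives $\gamma_j=\vartheta^j+O(\varepsilon)$ for $j\le10$. Rearranging Lemma 2.1(a), and using $a\ge3/2$, we find for $2\le K\le10$ that

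$$K(\lambda)\ge K\quad\Longrightarrow\quad\ell\le\frac{\gamma_{K-1}-K(\iota-\gamma_{K-1})}{1+aK(\iota-\gamma_{K-1})}+O(\varepsilon)\le L_K+O(\varepsilon).$$

Here $\iota$ is computed for this $K$. At levels with $K(\lambda)\ge11$, Lemma 2.1(b) gives $e(\iota)=O(\varepsilon)$. Hence

$$\int_Ie(\iota)\,d\ell\le X+O(\varepsilon),$$

while the levels with $K=1$ have $\ell$-length at least $1-L_2-O(\varepsilon)$.

Those levels lie above all the others, and $Qb$ is non-decreasing. Let $y$ be the value of $Qb$ at the boundary between the two groups. By (9), Lemma 4.3(c) and Lemma 4.4,

$$a\int_IQ(f-x)\,d\ell\le y\big(X-\kappa(1-L_2)\big)+O(\varepsilon)\le O(\varepsilon).$$

Since the $\ell$-length of $I$ is at least $1/12$, this proves (10). ■

### 4.4. Proof of the Lower Bound in Theorem 3.1

Let $\Gamma=\Gamma_0+\varepsilon$ and $\hat W_\lambda=\Gamma\varepsilon W_\lambda/M$. This function is non-increasing, and it is positive for $0<\lambda<\bar\lambda$, where $\bar\lambda$ is the largest $\mu_0$. Let $\lambda_*$ be the supremum of the levels with $\hat W_\lambda\ge3/4$, or 0 if there are none.

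Fix any policy. For $\lambda<\lambda_*$ we have $O_\lambda\le M\le\frac43M\hat W_\lambda$.

For $\lambda_*<\lambda<\bar\lambda$, set $s(\lambda)=(1-\hat W_\lambda)^{1/2}\in(1/2,1)$, which is non-decreasing. The weights (9) satisfy

$$\sum_{\text{arms}}x\le2M(1-s).$$

Otherwise we could decrease them until equality holds. Lemma 4.1 would then give $\Gamma_0\varepsilon W_\lambda/M\ge1-s^2=\Gamma\varepsilon W_\lambda/M$, a contradiction.

The first term of (8) equals $M(1-G)+O(\varepsilon)M\hat W_\lambda$. Indeed, it vanishes in Regime III, and $\hat W_\lambda\ge15/64$ in the other regimes. Integrating (8) and applying Lemmas 4.5 and 4.3(a), we obtain

$$\int_{\lambda_*}^{\bar\lambda}O_\lambda\,d\lambda\le\int_{\lambda_*}^{\bar\lambda}M\Big[(1+O(\varepsilon))\big(1-G+2Q(1-s)\big)+O(\varepsilon)\hat W_\lambda\Big]d\lambda\le\Big(\frac43+O(\varepsilon)\Big)M\int_{\lambda_*}^{\bar\lambda}\hat W_\lambda\,d\lambda .$$

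By (7), $\varepsilon$ times the value of the policy is at most $\int_0^{\bar\lambda}O_\lambda\,d\lambda$. Therefore

$$V^*\le\Big(\frac43+O(\varepsilon)\Big)\Big(1+\frac1{16M}+O(\varepsilon)\Big)V^W,$$

which is the required bound. ■

## 5. CONCLUDING REMARKS

The optimality of the Whittle rule at $\beta=1$ does not extend, even approximately, to a uniform guarantee for $\beta$ near 1 when $M\ge2$. What does extend is the constant $3/4$, up to an error $O(1-\beta+1/M)$. The limiting worst case is reached by targets that are hard to find and whose rests the rule synchronises. Completion, observation costs and further heterogeneity cannot lower the limit.

Two questions remain open. For fixed $M$, our bounds differ by a term of order $1/M$. For $\beta$ far from 1, our lower bound gives no information, since we have not optimised $C_0$.

## APPENDIX

### Proof of Lemma 2.1

Both $w_j$ and $\gamma_j$ decrease. So the weighted mean of the $\gamma_j$ in (3) is at least $\iota$. Also, since $q_0=O(\varepsilon)$,

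$$1/K-O(\varepsilon)\le w_K\Big/\sum_{j<K}w_j\le1/K .$$

(a) By (2), $\iota\ge\gamma_{K-1}>\theta(\lambda)/q_0\ge\ell$. Comparison with the $K$-limited policy gives $\varepsilon V(\lambda)\ge rq_0y$, where $y=u(\iota-\ell)/(1+A)$. Hence

$$\frac{\theta(\lambda)}{q_0}\ge\frac{\ell+\beta y}{1-\beta ay}=\frac{\ell+y}{1-ay}-O(\varepsilon),$$

because $1-ay=(1+au\ell)/(1+A)\ge1/13$. The last fraction is the one in the statement. It is at least $u\iota$, since $1-u+A\ge uA$.

(b) Part (a) with $K=1$ gives $\theta(\lambda)/q_0\ge1/2-O(\varepsilon)$. Thus $\gamma_{K-1}\ge1/2-O(\varepsilon)$ for every $K\le K(\lambda)$, which settles $K\le2$.

The ratios $q_{j+1}/q_j$ decrease, so $\gamma_j\ge\gamma_{K-1}^{j/(K-1)}$ for $j<K$. By the arithmetic–geometric mean inequality and (a),

$$\iota^2\ge\gamma_{K-1}\ge u\iota-O(\varepsilon).$$

Hence $\iota\ge u-O(\varepsilon)$, and $u\ge3/4$ when $K\ge3$.

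(c) Write $v=v(\lambda)$. Formula (3) gives $\varepsilon v\le u/(1+A)+O(\varepsilon)$. The expected discounted number of observations of the $K$-limited policy from stage $j$ is

$$h(j)=\beta v+\sum_{i=j}^{K-1}\frac{w_i}{w_j}\big[1-\beta(\varepsilon+\beta q_i)v\big].$$

The brackets increase with $i$, and $h(0)=v$. So $h(j)\ge\beta v$ for all $j$. We also have $h(j)=R_\lambda(j)+\beta(1-q_j)h(j+1)$ for all $j$. Thus $h$ bounds the $R_\lambda$-reward of every policy.

By (3), $v\ge u/(\varepsilon+\beta q_0)$. By (a) and (b), $\gamma_i\ge u^2-O(\varepsilon)$ for $i<K$. Each bracket is therefore at most $3/K+O(\varepsilon)$. The coefficients $w_i/w_j$ sum to at most $\min\{K,1/\varepsilon\}$, so $h(j)\le v+O(1)$. ■

### Proof of Lemma 4.3

Put $C=G/Q$ and $m=1+\tau^2/(2+2\tau)$. In Regime I,

$$H=(12s+5)/24,\qquad C=1,\qquad m=(H+1/H)/2\ge1.148 .$$

In Regime II, $H=0.6703\ldots$, $C=0.9384\ldots$ and $m=37/35$. In Regime III, $H=C=0.8$ and $m=1$. In all regimes, substitution gives

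$$C\le1,\qquad C\le\eta m,\qquad H\le\eta s_0,\qquad \tfrac43H-s_0\le\tfrac29b . \tag{11}$$

We also have

$$\sqrt{C-mH}\le1-s_0+\sqrt{s_0(s_0-H)}. \tag{12}$$

In Regime I, the left side of (12) is $\sqrt{(1-H^2)/2}\le(2-H)/\sqrt6$, and the right side is concave in $s$. It suffices to check the endpoints, which give $0.630<0.644$ and $0.579<0.603$. In Regimes II and III the comparisons are $0.480<0.494$ and $0<0.381$.

**Part (a).** In Regime I the claim follows from $G\ge(1+2s)/3$. The function $G=H^{-1}e^{1-1/H}$ is concave on $[11/24,7/12]$. Its endpoint values exceed $0.669$ and $0.839$, so this inequality holds. In Regime II, by concavity it suffices to check the endpoints: $0.562<0.583$ and $0.312<0.3125$. In Regime III the claim is equivalent to $s\ge7/8$.

**Part (b).** Put

$$\zeta=H\Big(1+\frac{1-e^{-A\tau}}A\Big),\qquad P=1-\frac{e^{-A\tau}}{1+A}.$$

Then $f=u\zeta/(1+A)$ and $a\iota f=HP$. The inequality $1-e^{-y}\le2y/(2+y)$ gives

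$$\zeta\le C-\frac{H\tau^2A}{2+A\tau}\le C\,\frac{1+A}{1+mA}, \tag{13}$$

where the last step uses $\tau/2\le m$. So $\xi=f/u$ and $z=a\iota f$ satisfy $\xi+mz\le C$ and $z\le H$. In particular $f$ satisfies (A1).

Condition (A4) reads $u\xi\le(1-\sigma)^2+K\sigma(\sigma-z)$. By the Cauchy–Schwarz inequality, it holds whenever

$$\sqrt\xi\le1-\sigma+\sqrt{\sigma(\sigma-z)}. \tag{14}$$

The right side of (14) is non-decreasing in $\sigma$. By (11) and (12), it holds at $(\xi,z)=(C,0)$ and at $(C-mH,H)$. Since (A4) is linear in $(\xi,z)$, it holds for $f$. The third line of (9) is therefore admissible.

For a fast arm, $x/u\le2/15$ and $ax=H\le\min\{s_0,0.8\}$. This gives (A1)–(A3). It also gives (14), because the right side of (12) always exceeds $0.38>\sqrt{2/15}$.

It remains to treat the second line of (9). Here $A=a/2\ge3/4$. Put $d=A/(1+A)\ge3/7$ and $z=ax=\zeta d+\kappa b$. Then $z\le H+\kappa b\le s_0$, which is (A3). With $t=2\sigma-1$, the other three conditions follow from

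$$z/d+t(z-t)^+\le1\qquad\text{for }2s_0-1\le t\le1. \tag{15}$$

The second term is non-increasing in $t$ for $t\ge1/2$.

*Regime III.* The left side of (15) is at most $0.9225+0.75\times0.1025<1$.

*Regime II.* It suffices to take $t=1/2$. As $A$ increases, $z/d$ decreases and $z$ increases. Evaluation at the endpoints gives the following bounds, and each column satisfies (15).

| Range of $A$ | $[3/4,1]$ | $[1,4/3]$ | $[4/3,7/4]$ | $[7/4,13/5]$ | $[13/5,\infty)$ |
|---|---|---|---|---|---|
| $z/d\le$ | 0.996 | 0.972 | 0.949 | 0.927 | 0.893 |
| $z\le$ | 0.486 | 0.542 | 0.590 | 0.645 | 0.711 |

*Regime I.* We may assume $2s-1\le t\le1/2$, so that $H\le11/24+t/4$. By (13) and $d\ge3/7$,

$$1-\zeta\ge\frac{7(1-H)^2}{3+5H}\,d\ge(0.383-0.391t)\,d .$$

The last step uses the tangent at $H=1/2$ to a convex function. Hence

$$1-z/d\ge(0.383-0.391t)d-0.03/d .$$

The right side is positive, increasing and concave for $d\ge3/7$. In particular $z\le\min\{d,0.614\}$. It thus suffices to verify

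$$t^2-1.391\,dt+0.383\,d-0.03/d\ge0$$

at $d=3/7$ and at $d=0.614$. The minima over $t$ exceed $0.005$ and $0.003$, respectively.

**Part (c).** If $K=1$ and $a<3/2$, then $f\le1/(2+a)$ and $af\le H$, so $x=f$.

Let $K\ge2$. Both $f$ and $x$ are uniformly Lipschitz in $\iota$. By Lemma 2.1(b) we may therefore assume $\iota\ge\max\{u,3/4\}$, at a cost of $O(\varepsilon)$. Then $A\le a\iota^2$, and by (13),

$$af=HP/\iota,\qquad 1/f\ge1/\iota+(m/C)\,a\iota . \tag{16}$$

Suppose first that $a<3/2$. The function $P$ increases in $\tau$ and in $A$, and is concave in $A$. Its tangent at $A=27/32$, for $\tau=13/11$, gives

$$P\le0.8+0.35\big(\tfrac32\iota^2-\tfrac{27}{32}\big)\le\iota/\eta .$$

The last inequality holds at $\iota=3/4$ and $\iota=1$, and hence between them by convexity. Thus $af\le s_0$.

Moreover $1/f\ge1+a$. For $a\le1$ this follows from $1/\iota+a\iota\ge1+a$. For $1\le a\le3/2$ it follows from $1/f\ge2\sqrt{a/\eta}$. So $x=f$.

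Now suppose that $a\ge3/2$. By (11), and linear interpolation in $1/\iota$ between $\iota=\eta$ and $\iota=3/4$,

$$(H/\iota-s_0)^+\le b\,e(\iota).$$

This proves the claim when $s_0/a\le1/(1+a)$.

Otherwise $a/(1+a)<s_0$, and (16) gives

$$af-\frac a{1+a}\le s_0\Big(\frac C{m\iota}-1\Big)^+ .$$

In Regimes II and III we have $s_0C/m\le H$, so the same bound applies. In Regime I we have $a\le3$, and (16) gives

$$(1+a)f\le\max\Big\{\iota,\ \frac4{1/\iota+3.444\,\iota}\Big\}.$$

For $\iota\ge0.8$ this is at most 1. For $3/4\le\iota<0.8$ it gives $af-a/(1+a)\le0.02$, whereas $b\,e(\iota)\ge0.07$. ■

### Proof of Lemma 4.4

If $\vartheta\le1/2$, then $L_K=0$ for all $K\ge2$. If $\vartheta\ge0.981$, then $e_K=0$ for all $K\le10$. In both cases $X=0$.

Each $e_K$ is non-increasing in $\vartheta$. Each $L_K$ is non-decreasing in $\vartheta$, as is seen by dividing its numerator and denominator by $\vartheta^{K-1}$. Also, $e_K$ is non-decreasing and $L_K$ is non-increasing in $K$. Summation by parts then shows that, on an interval $[\vartheta_1,\vartheta_2]$,

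$$\frac X{1-L_2}\le\frac{\sum_{K=2}^{10}L_K(\vartheta_2)\big(e_K(\vartheta_1)-e_{K-1}(\vartheta_1)\big)}{1-L_2(\vartheta_2)} .$$

Table 2 bounds this rational expression on consecutive intervals, starting from $\vartheta_1=0.5$. Each interval begins where the previous one ends, and each sum has at most three non-zero terms.

**Table 2.** Upper bounds on $X/(1-L_2)$.

| $\vartheta_2$ | Bound | $\vartheta_2$ | Bound | $\vartheta_2$ | Bound |
|---|---|---|---|---|---|
| 0.650 | 0.055 | 0.890 | 0.057 | 0.956 | 0.057 |
| 0.730 | 0.055 | 0.903 | 0.058 | 0.965 | 0.058 |
| 0.780 | 0.051 | 0.917 | 0.059 | 0.972 | 0.043 |
| 0.820 | 0.059 | 0.929 | 0.059 | 0.980 | 0.053 |
| 0.850 | 0.055 | 0.938 | 0.056 | 0.981 | 0.002 |
| 0.875 | 0.057 | 0.947 | 0.056 | | |

Every entry is below $\kappa=0.06$. ■
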